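# The Randomness Needed to Play the Cup Game Against Strong Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cup game, a filler adds up to $\gamma=1-\varepsilon$ water to $n$ cups per step, and an emptier takes one unit from one cup, trying to keep the highest fill (the backlog) low. Bender and Kuszmaul showed that backlog $O(\log\log n)$ is achievable even if the filler sees every cup above height 3. Their algorithm draws new random bits throughout the game.

We prove that this is unavoidable, and we determine the rate at which bits must be drawn. Fix $\varepsilon\in(0,1)$ and $h\ge3$, let a computationally unbounded filler see every cup above height $h$, and let the game last $T$ steps, where $n^3\le T\le\operatorname{poly}(n)$. Up to a constant factor, the emptier needs $T\exp(-\Theta(e^{h/\gamma}))$ random bits. With this many it achieves backlog $\gamma\ln\ln n+O(1)$ with high probability. With fewer it comes within an additive constant of the deterministic bound $\gamma\ln n$. For $h\ge30/\varepsilon$, we also give an algorithm whose expected backlog at every step is $O(1/\varepsilon)$, independent of $n$.

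## 1 Introduction

The *cup game* starts with $n$ empty cups. A step consists of two moves. First the *filler* divides at most $\gamma=1-\varepsilon$ water among the cups. Then the *emptier* removes up to one unit from a cup of its choice. The *backlog* is the largest fill.

The greedy emptier keeps the backlog at most $\gamma\ln n+1$, and deterministic emptiers can improve on this only by an additive constant [1, 7]. Against an oblivious filler, randomization gives $O(\log\log n)$ with high probability [3, 6], even when $\varepsilon=0$ if the game has polynomial length (see [12]).

Bender and Kuszmaul [4] introduced the *elevated adaptive filler*, which stands behind a wall of height $h$. After each move it sees the exact fill of every cup that holds more than $h$. We call the sequence of these observations its *view*. For $h=3$ and $\varepsilon\ge1/\operatorname{polylog}n$, their Dual-Mode Algorithm achieves backlog $O(\log\log n)$ with high probability. By that measure, the elevated filler is no stronger than an oblivious one.

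**The cost in random bits.** The two settings use randomness very differently. The smoothed greedy algorithm [3] makes all its random choices before the game starts. For fixed $\varepsilon>0$, a seed of $O(\log^2n)$ bits protects it from oblivious fillers for polynomially many steps (Appendix B). As observed in [4], an elevated filler can uncover those choices, and the Dual-Mode Algorithm accordingly keeps making new ones. Could a more careful algorithm keep one short seed behind the wall for the whole game?

**Our results.** It cannot. We regard an emptier as a deterministic algorithm with a discrete random seed. The filler knows the algorithm and is computationally unbounded.

**THEOREM 1.1.** *There is an absolute constant $c$ with the following property. Let $0\le\varepsilon<1$, $h\ge0$, and $T\ge n\ge ce^{5h/\gamma}$. If the emptier's seed has entropy at most*
$$T\exp(-ce^{h/\gamma}),$$
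*then there are an elevated filler and a step $t\le T$ such that, with probability at least $4/5$, the backlog after step $t$ is at least $\gamma(\ln n-3)$.*

For $h=3$ and $\varepsilon\le1/2$, then, beating the greedy guarantee by more than an additive 4 requires $\Omega(T)$ random bits. The doubly exponential dependence on the wall is also correct.

**THEOREM 1.2.** *Fix $\varepsilon\in(0,1)$ and $\kappa\ge2$. There is a constant $c=c(\varepsilon,\kappa)$ such that, for all $h\ge3$, $n\ge c$, and $n^2\le T\le n^\kappa$, some emptier uses at most*
$$cT\exp(-e^{h/\gamma}/c)+cn\sqrt T\log^2n$$
*random bits and has the following guarantee. Against every elevated filler, with probability at least $1-n^{-\kappa}$, the backlog is at most $\gamma\ln\ln n+c$ throughout the first $T$ steps.*

For fixed $h$ and $T\ge n^3$, the second term is negligible. In particular, for fixed $\varepsilon$ and these game lengths, the wall of [4] costs $\Theta(T)$ bits.

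To prove Theorem 1.2 we need an emptier whose cups rarely rise above a constant height. The Dual-Mode Algorithm offers no such guarantee. For example, its first round is deterministic, so a filler can reliably force backlog $\Omega(\log\log n)$ there. We give a new algorithm.

**THEOREM 1.3.** *Let $\varepsilon\in(0,1)$ and $h\ge30/\varepsilon$. There is an emptier such that, for every elevated filler, every step $t$, and every $x\ge1$,*
$$\Pr[\text{backlog after step }t>\gamma\ln x+O(1/\varepsilon)]\le e^{-x}.$$

A doubly exponential tail was previously known against oblivious fillers [3]. For fixed $\varepsilon$, Lemma 4.1 shows that the backlog bounds in Theorems 1.2 and 1.3 (for $x\le n$) are optimal up to an additive constant. We do not claim that the algorithm of Theorem 1.3 runs in polynomial time, and we leave open whether its guarantee is attainable at $h=3$.

**Related work.** The closest work is [4], from which we take rounds, the greedy mode, and random service orders. Later work [10] restricts the emptier's information rather than the filler's. Adversaries that learn a seed appear in lower bounds for adaptive estimation [8] and online property testing [11]. Our method of reusing random bits follows [8, 9]. Our analysis uses the theory of strongly Rayleigh distributions [5, 15], which also arise in online rounding with oblivious inputs [14].

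**Paper outline.** Section 2 presents the new algorithm, and Section 3 outlines the proofs. Section 4 proves Theorem 1.1, and Section 5 proves Theorem 1.3. Sections 6 and 7 prove Theorem 1.2. We write $H_m$ for the $m$-th harmonic number and $x^+$ for $\max(x,0)$.

## 2 The Posterior Emptying Algorithm

The algorithm keeps a *record* that contains all pours and determines everything the filler has seen. It bases its random choices on the distribution of its own state conditioned on this record.

**Bookkeeping.** Let $C=\lceil12/\varepsilon\rceil+1$, so that $2C+2\le30/\varepsilon$. The contents of cup $j$ are divided into *loose water* $f_j$ and whole units. Newly poured water is loose. A whole unit is *hidden*, *marked*, or *parked*. Each cup has $b_j\in\{0,1\}$ hidden units and at most one parked unit. Parked units appear in the record, and they are used only in Section 6.

Play proceeds in rounds. Between rounds there are no marked units, and every $f_j<C$. The algorithm maintains a polynomial $g(z_1,\dots,z_n)$, initially $1$. We will show that
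$$g(z)=\mathbb E\Big[\prod_jz_j^{b_j}\ \Big|\ \text{record}\Big].$$
Put $p_j=\partial_jg(\mathbf1)$. The *debt* at the start of a round is
$$D=\sum_j(f_j+p_j-1)^+.$$

**Starting a round.** Let $\varphi_j$ be the fractional part of $f_j$. Using independent coins, process each cup as follows.

- If $f_j<1$, mark the hidden unit, if there is one, with probability $q_j=(f_j+p_j-1)^+/p_j$. (Take $q_j=0$ if $p_j=0$.)
- If $f_j\ge1$, mark the hidden unit, if there is one. Turn $\lfloor f_j\rfloor$ of the loose water into whole units, and mark all but one of them. Mark the last with probability $\varphi_j$, and otherwise make it hidden.

Cup $j$ now has loose water $\varphi_j$ and some number $k_j$ of marked units. Enter $k=\sum_jk_j$ in the record. Arrange the marked units in a uniformly random order.

**Playing a round.** The first time in the round that a pour makes $f_j\ge C$, cup $j$ becomes *exposed* for the rest of the round. Enter $b_j$, $k_j$, and the positions of its marked units in the record.

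If some $f_j\ge C$ after the pour, the step is *greedy*: remove one unit of loose water from the cup with the largest $f_j$. Otherwise the step is *quiet*. For $i\le k$, the $i$-th quiet step removes the $i$-th marked unit. The $(k+1)$-st quiet step removes a parked unit, if any exists, and ends the round. All ties are broken by cup index.

**Updating the polynomial.** Form $G(z,y)$ from $g$, using the values $f_j$ from before marking.

- If $f_j<1$, replace $z_j$ by $(1-q_j)z_j+q_jy_j$.
- If $f_j\ge1$, replace $z_j$ by $y_j$ and multiply by $y_j^{\lfloor f_j\rfloor-1}((1-\varphi_j)z_j+\varphi_jy_j)$.

A monomial $\prod_jz_j^{b_j}y_j^{k_j}$ of $G$ describes an outcome of the marking. At the end of the round, keep the monomials that agree with $k$ and with $(b_j,k_j)$ for every exposed $j$. Set $y=\mathbf1$ and normalize to obtain the new $g$.

## 3 Technical Overview

**Why entropy must leak.** A filler that could predict the emptier would reach backlog about $\gamma\ln n$ in $n$ steps, by pouring evenly into the cups not yet emptied. A failed prediction teaches it something about the seed. But this may yield only one bit per attack, giving a bound of order $T/n$.

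We make a failed attack yield $\Omega(n)$ bits for fixed $h/\gamma$. Whenever the filler is unsure about many cups, it runs a short blind attack on a few of them. With constant probability, this lifts an uncertain cup over the wall untouched. So either the uncertainty disappears quickly and the large attack continues, or entropy leaks at a constant rate.

**Why little entropy needs to leak.** Cups can become visible only in long rounds, so we want most rounds to be short. The difficulty is that the length of a round reveals how many units were marked, and this correlates the hidden units.

We show that their generating polynomial nevertheless remains stable. This gives Chernoff bounds for $k$. It also implies that exposing a cup changes the vector $(p_j)$ by only $O(1)$ in total. Since an exposure costs the filler about $12/\varepsilon$ water, the debt drifts downward. The view is then usually empty, and the emptier can reuse most of its random bits.

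## 4 Extracting the Emptier's Entropy

Let $\omega$ be the seed. We begin with a sharpened form of the guessing strategy of [3, 6].

A *probe* on $m\ge2$ cups works as follows. Put $r_l=\lfloor m/l\rfloor$ and $d_l=r_l-r_{l+1}$. For $l=1,\dots,m-1$, pour $\gamma$ per step evenly into the $r_l$ remaining cups for $d_l$ steps, and then keep a uniformly random subset of $r_{l+1}$ of them. The probe takes $m-1$ steps, ignores the view, and ends with a single *survivor*.

**LEMMA 4.1.** *The survivor receives at least $\gamma(\ln m-2)$ water. For every seed and every earlier history, the emptier leaves the survivor untouched during the probe with probability at least $e^{-3m}$.*

*Proof.* The water received, divided by $\gamma$, is
$$\sum_{l<m}\frac{d_l}{r_l}\ge\frac1m\sum_{l<m}ld_l=\frac1m\sum_{l\le m}r_l-1\ge H_m-2.$$
If phase $l$ starts with $r_l$ untouched cups, at least $r_{l+1}$ of them remain untouched. The retained cups are all untouched with probability at least $1/\binom{r_l}{r_{l+1}}$.

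The product of these binomial coefficients is the multinomial coefficient $\Pi=m!/\prod_{l\le m}d_l!$. Since $\sum_l1/(l(l+1))\le1$, the multinomial theorem gives
$$\ln\Pi\le\sum_{l\le m}d_l\ln(l(l+1))=m\ln2+\sum_{l=2}^mr_l\ln\frac{l+1}{l-1}\le m\ln2+\sum_{l\ge2}\frac{2m}{l(l-1)}<3m.\qquad\square$$

Given a *level* $a$, call a cup *good* if its fill is at least $\gamma a$, and *bad* otherwise. Let $\pi_j$ be the probability that cup $j$ is good, conditioned on the filler's *history* (its coins and view so far). The *uncertainty* of a set $S$ is the average of $\pi_j(1-\pi_j)$ over $j\in S$.

**LEMMA 4.2.** *Fix a history at which $S$ has uncertainty at least $\rho$. Suppose that $\rho|S|\ge4m$ and $a+\ln m-2>h/\gamma$. Probe a uniformly random $m$-subset of $S$. Conditioned on the probe's coins, the view during the probe has entropy at least $(\rho/100)^{2m}$.*

*Proof.* Draw $\omega,\omega'$ independently from the conditional distribution of the seed. Let $\Delta$ be the set of cups in $S$ that are good under $\omega$ and bad under $\omega'$. Since $\mathbb E|\Delta|\ge\rho|S|$, we have $|\Delta|\ge\rho|S|/2$ with probability at least $\rho/2$.

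In that case, the probed subset lies in $\Delta$ with probability at least $(\rho/4)^m$. The survivor is then untouched under $\omega$ with probability at least $e^{-3m}$. If all of this happens, its final fill exceeds $h$ under $\omega$ and is strictly smaller under $\omega'$.

The two seeds therefore give different views with probability at least $(\rho/2)(\rho/4)^me^{-3m}\ge(\rho/100)^{2m}$. Finally, the entropy of a distribution is at least the probability that two independent samples differ, because $\log_2(1/p)\ge1-p$. Apply this for each value of the coins, and average. $\square$

*Proof of Theorem 1.1.* Put $I=\lceil e^{h/\gamma+3}\rceil$. For large $c$ we have $n\ge10^5I^5$. Define
$$n_i=\Big\lfloor\frac ni\Big\rfloor,\qquad w_i=\Big\lfloor\frac n{100(i+1)^3}\Big\rfloor,\qquad m_i=\Big\lceil\frac Ii\Big\rceil,\qquad\rho_i=\frac1{4000(i+1)^4}.$$
For $1\le i<I$, let
$$s_i=n_i-n_{i+1}-2w_{i-1}-2w_i\ \ge\ \frac n{i(i+1)}-\frac n{20i^3}>0.$$

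The filler makes $\lfloor T/n\rfloor$ *attempts*, each padded with idle steps to length $n$. An attempt starts at level $0$ with $S_1=[n]$. For $i=1,\dots,I-1$, stage $i$ has two parts.

1. Pour evenly into $S_i$, which has $n_i$ cups, for $s_i$ steps. Raise the level by $1/n_i$ in each step.
2. Spend exactly $w_i$ steps as follows. While $S_i$ has uncertainty at least $\rho_i$, probe a random $m_i$-subset. Once the uncertainty is smaller, let $S_{i+1}$ be the $n_{i+1}$ cups of $S_i$ with the largest $\pi_j$, and idle for the remaining steps. If $\lfloor w_i/m_i\rfloor$ probes do not suffice, the attempt *stalls* and is abandoned.

After part 1 of stage $i$, the level is at least
$$\sum_{u\le i}\Big(\frac1{u+1}-\frac1{20u^2}\Big)\ge\ln(i+1)-1.\tag{4.1}$$

**Few attempts stall.** By (4.1), and because $\rho_in_i\ge12I/i\ge4m_i$, Lemma 4.2 applies to every probe. Divide the game into blocks, each consisting of a probe or a single other step. Given the filler's coins, the view is a function of $\omega$. By the chain rule, the conditional entropies of the blocks' views sum to at most the entropy $R$ of $\omega$. Hence the expected sum of $(\rho_i/100)^{2m_i}$ over all probes is at most $R$.

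An attempt that stalls in stage $i$ contributes at least
$$\Big\lfloor\frac{w_i}{m_i}\Big\rfloor\Big(\frac{\rho_i}{100}\Big)^{2m_i}\ge\frac n{400I^4}\exp\Big(-O\Big(\frac Ii\ln(i+1)\Big)\Big)\ge ne^{-c'I},$$
where $c'$ is an absolute constant. Some fixed attempt therefore stalls with probability at most $2Re^{c'I}/T$. For large $c$, this is at most $1/10$.

**An attempt that does not stall usually succeeds.** When $S_{i+1}$ is chosen, let $B$ be the set of bad cups in $S_i$, and let $\widehat B=\{j\in S_i:\pi_j<1/2\}$. Given the history,
$$\mathbb E|B\triangle\widehat B|=\sum_{j\in S_i}\min(\pi_j,1-\pi_j)\le2\rho_in_i.$$
Thus $|B\triangle\widehat B|>w_i$ with probability at most $2\rho_in_i/w_i\le1/(10i(i+1))$. With probability at least $4/5$, our attempt neither stalls nor has such an error in any stage. Assume this from now on.

We claim that stage $i$ starts with at most $2w_{i-1}$ bad cups in $S_i$. This holds for $i=1$. Each step creates at most one new bad cup in $S_i$, so by induction
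$$|\widehat B|\le(2w_{i-1}+s_i+w_i)+w_i=n_i-n_{i+1}.$$
Hence $S_{i+1}$ avoids $\widehat B$ and has at most $w_i$ bad cups when chosen. The idle steps add at most $w_i$ more, proving the claim.

After the last stage there are at least $n'=\lceil n/(2I)\rceil$ good cups. By (4.1), every good cup is now visible. The filler selects $n'$ of them. In each of the next $n'-1$ steps, it pours evenly into the selected cups and raises the level accordingly. It then discards one cup, choosing the bad one if there is one. The last cup is good at level at least
$$\ln I-1+H_{n'}-1\ge\ln n-3.$$
This happens at a predetermined step. The attempt fits in $n$ steps, since $s_i+w_i\le n_i-n_{i+1}$ and $n'\le n_I$. $\square$

## 5 Bounding the Backlog

We now analyze the Posterior Algorithm for $h\ge30/\varepsilon$. By conditioning on its coins, we may assume from here on that the filler is deterministic.

Call a round *calm* if it starts with debt at most $D_0=1024/\varepsilon^2$. The first round is calm. An *excursion* consists of a calm round and all subsequent rounds before the next calm one. Its *weight* $W$ is its total number of quiet steps. Put $\theta=\varepsilon^2/128$ and $A=e^{32/\varepsilon}$.

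**PROPOSITION 5.1.** *Conditioned on any record at the start of an excursion, $\mathbb Ee^{\theta W}\le A$.*

The first lemma is the standard analysis of greedy [1, 7], with the leading constant made explicit.

**LEMMA 5.1.** *Suppose that numbers $f_j$ start below a value $C$. In each step they increase by at most $\gamma$ in total, after which the largest decreases by 1 if it is at least $C$. If at most $m\ge1$ of them ever reach $C$, then all are at most $C+\gamma\ln m$ after every step.*

*Proof.* We may discard the other numbers and assume that exactly $m$ remain. We show by induction that every set $U$ of $i$ numbers has average at most $C+\gamma(H_m-H_i)$.

If nothing is decreased, all numbers are below $C$. If a member of $U$ is decreased, the sum over $U$ has not grown. Otherwise, adjoin the largest number to $U$. Just before the decrease, the enlarged set has average at most
$$C+\gamma(H_m-H_{i+1})+\frac\gamma{i+1}=C+\gamma(H_m-H_i),$$
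and the average over $U$ is no larger. Now take $i=1$. $\square$

Consider a round with $K=k+1$ quiet steps, $u$ greedy steps, and set $J$ of exposed cups. Primes denote values at its end.

**LEMMA 5.2.** *The following hold.*

1. *Every $f_j'\ge\varphi_j$, and $\sum_j(f_j'-\varphi_j)\le\gamma K-\varepsilon u$. The round has at most $K/\varepsilon$ steps.*
2. *$|J|\le\varepsilon(K+u)/12\le K$.*
3. *Every fill is at most $2C+2+\gamma\ln K$ throughout the round. A cup is invisible while it is unexposed.*

*Proof.* A greedy step leaves at least $C-1>\varphi_j$ loose water in its cup. The total loose water grows by at most $\gamma(K+u)-u=\gamma K-\varepsilon u$. This quantity is therefore nonnegative, which gives $K+u\le K/\varepsilon$.

An exposed cup has received at least $C-1\ge12/\varepsilon$ water during the round, which gives (2).

A cup holds at most $C+1$ whole units, so an unexposed cup has fill below $2C+1\le h$. By Lemma 5.1, loose water never exceeds $C+\gamma\ln K+\gamma$, even directly after a pour. $\square$

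A nonzero real polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. Stability is preserved by products, and by replacing variables with nonzero linear forms having nonnegative coefficients. Differentiating, or setting a variable to a real number, gives a stable polynomial or zero [5, 16]. Hence so does extracting the coefficient of a power of one variable.

**LEMMA 5.3.** *At the start of every round, $g$ is the generating polynomial of $(b_j)$ given the record. Both $g$ and $G$ are homogeneous and stable. Given the record at the start of the round, $k$ is distributed as a sum of independent Bernoulli variables with total mean $D$.*

*Proof.* Suppose that the claims about $g$ hold at the start of a round. Then $G$ is the generating polynomial of $(b_j,k_j)_j$ after marking, and it is homogeneous and stable by construction.

The record determines the fills of the exposed cups. By Lemma 5.2, it therefore determines the view, and hence the next pour and the next exposures. So a particular record of this round occurs exactly when $k$, the pairs $(b_j,k_j)$ for $j\in J$, and the recorded positions take their specified values. Here $J$ is the set that this record specifies.

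Given any consistent marking, the positions have probability $(k-v)!/k!$, where $v=\sum_{j\in J}k_j$. This is the same for all consistent markings. The update of $g$ is therefore Bayes' rule.

To carry out the update, identify all $y_j$ with $j\notin J$ as one variable. Extract the appropriate coefficients in this variable and in $z_j,y_j$ for $j\in J$, and multiply by $\prod_{j\in J}z_j^{b_j}$. These operations preserve homogeneity and stability.

Finally, the generating polynomial $G(\mathbf1,y\mathbf1)$ of $k$ is stable, so its roots are real and nonpositive. It thus factors into Bernoulli generating polynomials. In both cases of the marking rule, $\mathbb Ek_j=(f_j+p_j-1)^+$. $\square$

The next claim limits the effect of conditioning. It is a form of the stochastic covering property [5, 15], and is proved in Appendix A.

**CLAIM 1.** *Let $F(z,w)=\sum_\alpha F_\alpha(z)w^\alpha$ be homogeneous and stable, with nonnegative coefficients. For $F_\alpha\ne0$, put $\mu(\alpha)=\nabla F_\alpha(\mathbf1)/F_\alpha(\mathbf1)$. Then $\|\mu(\alpha)-\mu(\beta)\|_1\le\|\alpha-\beta\|_1$ whenever both vectors are defined.*

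**LEMMA 5.4.** *$D'\le(1-\varepsilon/2)K+|k-D|+\sqrt D$.*

*Proof.* Let $\bar p_j=\partial_{z_j}G(\mathbf1,\mathbf1)$. The marking rule ensures that $\varphi_j+\bar p_j\le1$. Therefore
$$D'\le\sum_j(f_j'-\varphi_j)+\sum_j|p_j'-\bar p_j|.\tag{5.1}$$

Fix the set $J$ that occurred. Let $F$ be $G$ with the variables $y_j$, $j\notin J$, identified. Apply Claim 1 with $z=(z_j)_{j\notin J}$. The observed exponent vector is
$$\alpha=\Big((b_j,k_j)_{j\in J},\ k-\sum_{j\in J}k_j\Big).$$
Outside $J$ we have $p'=\mu(\alpha)$ and $\bar p=\mathbb E\mu(\beta)$, where $\beta$ is the corresponding vector for an independent marking drawn from $G$. Let $k^*$ be the total count in that marking.

Between two markings, each $b_j$ differs by at most 1 and each $k_j$ by at most 2. So $\|\alpha-\beta\|_1\le5|J|+|k-k^*|$. By Lemma 5.3, $k^*$ has mean $D$ and variance at most $D$. Including the cups in $J$, we obtain
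$$\sum_j|p_j'-\bar p_j|\le6|J|+|k-D|+\sqrt D.$$
Substitute this and Lemma 5.2(1, 2) into (5.1). $\square$

*Proof of Proposition 5.1.* Put $\lambda=\varepsilon/32$, so that $\theta=\lambda\varepsilon/4$. By Lemma 5.4,
$$D'+\varepsilon K/4\le(1-\varepsilon/4)D+2|k-D|+\sqrt D+1.$$
Lemma 5.3 gives $\mathbb Ee^{s(k-D)}\le e^{s^2D}$ for $|s|\le1$. Using $s=\pm2\lambda$, and conditioning on the record at the start of the round,
$$\mathbb Ee^{\lambda D'+\theta K}\le2\exp\Big(\lambda\big((1-\varepsilon/8)D+\sqrt D+1\big)\Big)\le e^{\lambda\max(D,D_0)}.$$
For $D\ge D_0$, the last inequality follows from $\sqrt D\le\varepsilon D/32$. For smaller $D$, it follows by monotonicity.

Consider $\exp(\lambda\cdot\text{debt}+\theta\cdot\text{weight so far})$ at the ends of rounds. Its expectation after the first round of the excursion is at most $A$. It is then a supermartingale until the excursion ends. The proposition follows by monotone convergence. $\square$

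*Proof of Theorem 1.3.* An excursion that starts at step $t-i+1$ and contains step $t$ has weight at least $\varepsilon i$. Summing over $i$, the probability that step $t$ lies in an excursion of weight at least $X$ is at most
$$\sum_{i\ge1}Ae^{-\theta\max(X,\varepsilon i)}\le\frac{2A}{\theta\varepsilon}e^{-\theta X/2}.$$
This is at most $e^{-x}$ for some $X=O(x/\varepsilon^3)$. Outside this event, Lemma 5.2 bounds the backlog by $2C+2+\gamma\ln X=\gamma\ln x+O(1/\varepsilon)$. $\square$

## 6 Bounding the Number of Views

Assume the hypotheses of Theorem 1.2. Constants may now depend on $\varepsilon$ and $\kappa$, but not on $h$. Put $L=\lceil\sqrt T\rceil\ge n$, and let $\ell=\lceil c_0\ln n\rceil$ for a sufficiently large constant $c_0$.

**PROPOSITION 6.1.** *There is an emptier that plays $L$ epochs, carrying a state from each epoch to the next, and that may declare an epoch a failure. It has the following properties.*

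1. *Against any elevated filler, some epoch fails with probability at most $n^{-\kappa}/3$.*
2. *If no epoch fails, each lasts at least $L$ steps, and the backlog is always at most $\gamma\ln\ln n+O(1)$.*
3. *An epoch makes at most $L\ell$ random choices, each with $2^{O(n\log n)}$ outcomes.*
4. *Fix a deterministic filler, and fix the view and state at the start of an epoch. At most $V$ pairs (view, state) can be reached at its end without failure, where*
$$\log V=O\big(n+L\exp(-\Omega(e^{h/\gamma}))\big).$$

We treat high and low walls separately. In both cases, all the randomness of one round counts as a single random choice.

### 6.1 Walls of height at least $30/\varepsilon$

Run the Posterior Algorithm, and let an epoch consist of $L$ excursions. At the start of each epoch, park all hidden units, enter them in the record, and reset $g=1$. This can only lower the debt. Since an epoch has at least $n$ rounds, all its parked units are removed before it ends. The analysis of Section 5 therefore still applies. The state between epochs is $(f_j,b_j)_j$.

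Let $M=\exp((h-2C-2)/\gamma)\ge1$. Call a round *long* if $K\ge M$. By Lemma 5.2, nothing is visible in the other rounds.

**Failures.** By Proposition 5.1, the number $N_x$ of excursions of weight at least $x$ in an epoch is dominated by a binomial variable of mean at most $LAe^{-\theta x}$. By a Chernoff bound, $N_x\le2LAe^{-\theta x}+\ell$ except with probability $e^{-\ell}$. So, except with probability $LAe^{-\theta\ell}+\ell e^{-\ell}$, all weights are at most $\ell$ and
$$\sum_{\text{excursions with }W\ge M}W^2\le\sum_{M\le x\le\ell}x^2N_x\le\Lambda:=\big\lceil c_1Le^{-\theta M/2}+\ell^4\big\rceil,$$
where $c_1\ge1$ is a constant. Declare failure as soon as a weight exceeds $\ell$ or the sum on the left exceeds $\Lambda$. Properties (1)–(3) follow.

**Counting views.** We encode an epoch that does not fail. Its length takes $O(\log n)$ bits. Given the pours, the final state takes $O(n)$ bits, because each $f_j\in[0,C)$ is known modulo 1. If $M>\ell$, the view is empty and we are done.

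Otherwise, the epoch has at most $(LM+\Lambda)/\varepsilon$ steps and at most $\Lambda$ long rounds. The starting steps of the long rounds can be specified with
$$O\big(\Lambda\log(2+LM/\Lambda)\big)=O(\Lambda M)$$
bits. For each long round, we also specify:

- the value of $K$;
- the number of whole units in each cup when it becomes exposed;
- which already exposed cup, if any, each quiet step empties.

Cups are named by their order of exposure, with ties broken by index. Since $|J|\le K$, this takes $O(K\log(K+1))=O(K^2)$ bits per long round, or $O(\Lambda)$ in total.

The view can now be decoded step by step. The view so far determines the next pour. When a long round starts, each $\varphi_j$ is the fractional part of the total water poured into cup $j$. The pours then determine the loose water, the greedy steps, and the exposures. The encoding supplies the rest of each exposed cup's fill.

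Hence $\log V=O(n+\Lambda M)=O(n+Le^{-\theta M/4})$. Since $M=\Omega(e^{h/\gamma})$, this proves (4).

### 6.2 Walls of height between 3 and $30/\varepsilon$

Here it suffices to obtain $\log V=O(L)$. We use a variant of the Dual-Mode Algorithm, with the service order changed so that the view is short to describe. The bound on its failure probability follows the delayed-scheduling argument of [4].

**The algorithm.** Use loose water and greedy steps as before, but with $C=2$ and exactly $\ell$ quiet steps per round. Each whole unit receives a uniform *threshold* in $[0,1)$ when it is formed.

At the start of a round, mark the hidden unit of cup $j$ if its threshold is below $f_j$. Then, if $f_j\ge1$, form a new unit from the loose water. Mark it if its threshold is below the remaining loose water $\varphi_j$, and otherwise make it hidden. Assign the marked units uniformly to distinct *slots* in $[\ell]$. Declare failure if there are more than $\ell$ of them.

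A cup is *open* from the moment that $f_j\ge1$ until the round ends. Other cups hold at most two whole units, so they have fill below 3 and are invisible.

Each quiet step uses one unused slot and removes the unit assigned to it, if any. If an open cup still holds a marked unit, use the slot of the oldest such unit in the lowest-numbered such cup. Otherwise, use the lowest unused slot.

An epoch consists of $\lceil L/\ell\rceil$ rounds. As in Lemma 5.2, a round has at most $\ell/\varepsilon$ steps, so at most that many cups reach loose water 2. Lemma 5.1 then gives (2).

**Failures.** Say that a unit is *disclosed* when its cup first opens after the unit is formed. Tell the filler its threshold at that time, and its slot as soon as the unit is both disclosed and marked. This transcript determines which slots have been used, the fills of all open cups, and hence the view.

Fix a round $r$. Consider a second process that generates the transcript lazily. It draws each threshold only upon disclosure. It draws each slot only when it must be told, uniformly from the untold slots of the relevant round, and it stops if none is left. After round $r$ it draws all remaining thresholds, including those of the units about to be formed.

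Take any transcript through round $r$, together with all these thresholds, for which no round up to $r$ has more than $\ell$ marked units. Both processes give it density $\prod_{s\le r}(\ell-v_s)!/\ell!$, where $v_s$ is the number of told slots of round $s$. So it suffices to bound, in the second process, the number $k$ of units marked at the start of round $r+1$.

The latest unit of cup $j$, if there is one, contributes to $k$ exactly when its threshold lies in $[\varphi_j,\min(f_j',1))$. Here $\varphi_j$ and $f_j'$ refer to round $r$. A newly formed unit contributes exactly when its threshold lies in $[0,f_j'-1)$. Each interval is determined before the corresponding threshold is drawn, and their total length is at most $\gamma\ell$. Consequently $\mathbb Ee^{sk}\le\exp((e^s-1)\gamma\ell)$ for $s\ge0$. Taking $e^s=1/\gamma$ gives
$$\Pr[k>\ell]\le e^{(\varepsilon+\ln\gamma)\ell}\le e^{-\varepsilon^2\ell/2}.$$
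A union bound over the rounds proves (1).

**Counting views.** Thresholds need not be stored. It is equivalent to mark an existing hidden unit with probability $\min(1,(f_j'-\varphi_j)/(1-\varphi_j))$, and a new unit with probability $f_j'-1$. This gives (3), with state $(\varphi_j,f_j',b_j)_j$. Only the bits $b_j$ are not determined by the pours.

Removals from open cups follow a deterministic rule. The view is therefore determined by the numbers of hidden and marked units in each cup at the moments when it opens. Each opening requires the total water poured into a cup to reach a new integer, so an epoch has $n+O(L)$ openings. Thus $\log V=O(L)$, completing the proof of Proposition 6.1. $\square$

## 7 Proof of Theorem 1.2

Take the emptier of Proposition 6.1. Each of its random choices can be sampled from $O(n\log n)$ bits, with total variation error at most $2^{-n}$ and without producing outcomes of probability zero. An epoch then reads a string of $N=O(nL\log^2n)$ bits. The failure probability increases by at most $\delta=n^{-\kappa}/3$.

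We now reuse this string, as in [8, 9]. By [13], for any $\beta>0$, one can use $O(\log(N/\beta))$ bits to sample a string $Y\in\{0,1\}^N$ in which every nonempty parity has bias at most $\beta$. Suppose that $X$ is independent of $Y$ and uniform on a set of density $\alpha$. By Parseval's identity and Cauchy–Schwarz, $X\oplus Y$ is within total variation distance $\beta/\sqrt\alpha$ of uniform.

Set $\beta=\delta/(L\sqrt{V+1})$. Run the first epoch on a uniform string $X_1$. Run epoch $i+1$ on $X_{i+1}=X_i\oplus Y_i$, where the $Y_i$ are independent copies of $Y$.

Fix a deterministic filler. Let $\sigma_i$ be the pair (view, state) after epoch $i$, or $\bot$ if a failure has occurred. Given $\sigma_{i-1}$, the value of $\sigma_i$ is a function of $X_i$. This function partitions the strings into at most $V+1$ sets, with densities $\alpha_v$. If $X_i$ were uniform and independent of $\sigma_{i-1}$, then replacing $X_{i+1}$ by a fresh uniform string would change the distribution of $(\sigma_i,X_{i+1})$ by at most
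$$\sum_v\alpha_v\frac\beta{\sqrt{\alpha_v}}\le\beta\sqrt{V+1}=\frac\delta L.$$
By induction and the triangle inequality, reuse changes the distribution of $\sigma_L$ by at most $\delta$.

The total failure probability is thus at most $3\delta=n^{-\kappa}$. If there is no failure, the epochs cover at least $L^2\ge T$ steps with the required backlog. The number of random bits used is
$$N+O\big(L\log(N/\beta)\big)=O\big(T\exp(-\Omega(e^{h/\gamma}))+n\sqrt T\log^2n\big).\qquad\square$$

## References

[1] M. Adler, P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg, and M. Paterson. A proportionate fair scheduling rule with good worst-case performance. *SPAA*, 2003.

[2] M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. *FOCS*, 1994.

[3] M. A. Bender, M. Farach-Colton, and W. Kuszmaul. Achieving optimal backlog in multi-processor cup games. *STOC*, 2019.

[4] M. A. Bender and W. Kuszmaul. Randomized cup game algorithms against strong adversaries. *SODA*, 2021.

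[5] J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* 22, 2009.

[6] P. F. Dietz and R. Raman. Persistence, amortization and randomization. *SODA*, 1991.

[7] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.

[8] W. M. Hoza and A. R. Klivans. Preserving randomness for adaptive algorithms. arXiv:1611.00783.

[9] R. Impagliazzo and D. Zuckerman. How to recycle random bits. *FOCS*, 1989.

[10] K. Jasińska, J. Kuszmaul, and G. Lee. The semi-oblivious cup game: an imperfect information setting. arXiv:2602.18610.

[11] E. Kelman, E. Linder, and S. Raskhodnikova. Online versus offline adversaries in property testing. arXiv:2411.18617.

[12] W. Kuszmaul. How asymmetry helps buffer management: achieving optimal tail size in cup games. *STOC*, 2021.

[13] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.* 22, 1993.

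[14] J. Naor, A. Srinivasan, and D. Wajc. Online dependent rounding schemes for bipartite matchings, with applications. *SODA*, 2025.

[15] R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.* 23, 2014.

[16] D. G. Wagner. Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.* 48, 2011.

## A Proof of Claim 1

We may assume that there is at least one $z$-variable. Let $d=\deg F$. Replace each variable $v$ by $v+\eta s$, where $s$ is the sum of all variables and $\eta>0$. This preserves homogeneity and stability, and makes every coefficient of degree $d$ positive. By letting $\eta\to0$, it suffices to treat such polynomials.

Now $\mu(\alpha)$ is defined whenever $|\alpha|\le d$. There is a path of $\|\alpha-\beta\|_1$ unit moves from $\alpha$ to $\beta$ through their coordinatewise minimum. So it suffices to treat $\beta=\alpha+e_i$.

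Put $P=F_\alpha$ and $Q=F_\beta$. Apply $\partial_w^\alpha$ to $F$, and set every $w$-variable except $w_i$ to zero. The result is a stable polynomial
$$\alpha!\,P(z)+\beta!\,Q(z)w_i+\cdots.$$
Fix $z$ with all coordinates in the upper half-plane. Then $P(z)\ne0$, and every root $\zeta$ in the variable $w_i$ has $\operatorname{Im}\zeta\le0$. Hence
$$\operatorname{Im}\frac{\beta!\,Q(z)}{\alpha!\,P(z)}=-\sum_\zeta\operatorname{Im}\frac1\zeta\le0.$$
By continuity, the same inequality holds at $z=\mathbf1+\sqrt{-1}\,te_j$ for small $t>0$. Letting $t\to0$ gives $\partial_j(Q/P)(\mathbf1)\le0$, that is, $\mu_j(\beta)\le\mu_j(\alpha)$.

By homogeneity, the coordinates of $\mu(\alpha)$ sum to $d-|\alpha|$, and those of $\mu(\beta)$ sum to one less. Their $\ell_1$-distance is therefore exactly 1. $\square$

## B A Short Seed Against Oblivious Fillers

For comparison, we record a routine limited-independence version of smoothed greedy [3]. Fix $\varepsilon>0$ and $T\le\operatorname{poly}(n)$. Let $d=\Theta(\log n)$ be even, and let $b=\lceil\log_2n\rceil$. Choose $d$-wise independent offsets $r_j$, uniform on the multiples of $2^{-b}$ in $[0,1)$. This takes $db=O(\log^2n)$ bits. Apply the rule of Lemma 5.1, with $C=2$, to the fills plus their offsets.

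In any fixed window of $w$ steps, the number of times that a pour brings one of these quantities to or past a new integer is a constant plus a sum of $d$-wise independent indicators. Its mean is at most $\gamma w+1$. By [2], for even $d\ge4$, a sum of such indicators with mean $\mu$ deviates from its mean by $s$ or more with probability at most $8((d\mu+d^2)/s^2)^{d/2}$.

For suitable $w=O(d/\varepsilon^2)$, it follows that with high probability every window contains fewer than $w$ crossings. Within a maximal run of consecutive removals, each removal requires its own crossing earlier in the run. So every run is shorter than $w$ steps and involves fewer than $w$ cups. Lemma 5.1 bounds the backlog by $2+\gamma\ln w=\gamma\ln\ln n+O(1)$.
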